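# Conjugate Duality of Convex Risk Functions Based on Several Probability Models

Claude

*Autonomous unpublished manuscript*

We study convex monotone risk functions that depend only on the distributions of an outcome under a family of probability measures. For a finite family of atomless measures, we remove the lower semicontinuity assumption from the representation theorem of Ruszczyński and Shapiro. Real valued functions of bounded outcomes need no substitute for it, and on lattices of integrable outcomes continuity along truncations suffices. We also identify the dual measures that are needed and show that the resulting formula characterizes the class. For infinite families with a halving property, we give a necessary and sufficient condition for automatic representation on bounded outcomes. Finally, we prove that the Kusuoka representation extends to a finite atomless family exactly when its linear span has a mutually singular basis.

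*Key words:* convex analysis; risk measures; duality; Fatou property; model uncertainty

*MSC2020 subject classification:* Primary: 91G70, 46N10; secondary: 90C15, 28B05

---

**1. Introduction.** An uncertain cost is often assessed under several probabilistic models at once, and the results are combined into one number. To use this number in optimization, one needs its dual representation by measures. We show that in many such situations the representation follows from the other axioms, and we determine its form.

Let $(\Omega,\mathcal F)$ be a measurable space and $\mathscr X$ a linear space of measurable functions, interpreted as costs. A *risk function* is a function $\rho\colon\mathscr X\to(-\infty,+\infty]$. It is *proper* if it is finite somewhere. Given a nonempty family $\mathcal Q$ of probability measures, we write $X\sim Y$ if $X$ and $Y$ have the same distribution under each $Q\in\mathcal Q$. We use the following conditions.

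(A1) **Convexity:** $\rho$ is convex.

(A2) **Monotonicity:** $X\le Y$ implies $\rho(X)\le\rho(Y)$.

(A3) **Translation equivariance:** $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$.

(A4) **Positive homogeneity:** $\rho(tX)=t\rho(X)$ for $t>0$.

(A5) **$\mathcal Q$-invariance:** $X\sim Y$ implies $\rho(X)=\rho(Y)$.

The first four are the axioms of Artzner et al. [1]. The fifth is due to Wang and Ziegel [23]. It is law invariance when $\mathcal Q$ is a singleton, and it is void when $\mathcal Q$ contains all probability measures.

Let $\mathscr Y$ be a linear space of finite signed measures that integrate all $X\in\mathscr X$. Put $\langle\mu,X\rangle:=\int X\,d\mu$, $\rho^*(\mu):=\sup_X\{\langle\mu,X\rangle-\rho(X)\}$, and $\mathscr A:=\operatorname{dom}\rho^*$. Ruszczyński and Shapiro [18, Theorem 2.2] proved that, in paired spaces, a proper convex *lower semicontinuous* function satisfies

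$$\rho(X)=\sup_{\mu\in\mathscr A}\{\langle\mu,X\rangle-\rho^*(\mu)\},\qquad X\in\mathscr X,\tag{1.1}$$

and they expressed (A2)–(A4) in dual terms. Much subsequent work concerns the semicontinuity assumption. The Fatou property can replace it on $\mathscr L_\infty$ and on certain Orlicz spaces (Delbaen [5], Delbaen and Owari [6]), but not on all Orlicz spaces (Gao et al. [9]).

More is known under law invariance with respect to one atomless measure. On $\mathscr L_\infty$ the assumption is then redundant for real valued monotone functions (Jouini et al. [10], Svindland [21]). On Orlicz and rearrangement invariant spaces the Fatou property suffices (Gao et al. [8], Tantrawan and Leung [22]; see also Chen et al. [3]). Redundancy was recently proved for adapted law invariance (Schachermayer and Sylvestre [19]) and for continuous outcomes (Nendel and Righi [15]). These results concern one reference measure, as does the theory of partial law invariance of Shen et al. [20]. For finitely many *mutually singular* atomless measures, Wang and Ziegel [23] extended the representation of Kusuoka [11].

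Our main contribution, Theorem 3.1, treats arbitrary finite families of atomless measures. For proper convex functions satisfying (A2) and (A5), on any lattice of integrable outcomes containing the bounded ones, it strengthens [18, Theorem 2.2] in two ways. First, lower semicontinuity is replaced by the condition

(T) $\quad\rho\big(X-k^{-1}-Z\mathbb 1_{\{Z>k\}}\big)\to\rho(X)$ as $k\to\infty$, for all $X,Z\in\mathscr X$ with $Z\ge0$.

On bounded outcomes, (T) holds for every real valued convex function. Second, the supremum at $X$ may be restricted to sums of nonnegative measures of the form $\nu(\,\cdot\cap\{X>t\})$, with $\nu$ in the linear span of $\mathcal Q$. Conversely, this restricted formula implies (A2), (A5), and (T).

The proofs in [10] and [19] average over measure preserving transformations. This tool is unavailable here, because the identity may be the only transformation preserving two given measures (Example 3.1). In §2 we develop a substitute, and in §3 we prove the main theorem. Section 4 deals with infinite families and bounded outcomes. In §5 we determine the finite atomless families to which the Kusuoka representation extends.

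**2. Consistency with a stochastic order.** Let $\mathscr B$ and $\mathscr B_0$ denote the spaces of bounded and of simple measurable functions. Write

$$\mathbf E[X]:=\Big(\int X\,dQ\Big)_{Q\in\mathcal Q}\in\mathbb R^{\mathcal Q},$$

and consider the convex cones

$$K(A):=\{\mathbf E[g\mathbb 1_A]\colon g\in\mathscr B_0,\ g\ge0\},\qquad K:=K(\Omega).$$

We call $\mathcal Q$ *divisible* if every $B\in\mathcal F$ has a measurable subset $A$ with $\mathbf E[\mathbb 1_A]=\frac12\mathbf E[\mathbb 1_B]$. A finite family of atomless measures is divisible, because the range of an atomless $\mathbb R^n$-valued measure is convex by Lyapunov's theorem (see Lindenstrauss [12]).

If $\mathcal Q$ is divisible, every finite measurable partition has a *randomizer*. This is a measurable function $U\colon\Omega\to[0,1)$ such that $Q(D\cap\{U<s\})=sQ(D)$ for all cells $D$, all $s\in[0,1]$, and all $Q\in\mathcal Q$. Its binary digits are obtained by halving the cells repeatedly.

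In this section we assume that

$$\lim_{\varepsilon\downarrow0}\rho(X-\varepsilon)=\rho(X),\qquad X\in\mathscr B_0.\tag{2.1}$$

We begin with a version of a well-known fact about one measure (cf. [4], [18, §5.2]).

**Lemma 2.1.** *Let $r$ be a risk function on the simple Borel functions on $[0,1)$ that satisfies* (A1), (A2), (2.1), *and* (A5) *for Lebesgue measure. If $\int(f-t)_+\le\int(g-t)_+$ for all $t\in\mathbb R$, then $r(f)\le r(g)$.*

*Proof.* We may assume that $f$ and $g$ are nonincreasing and right continuous. Since $\int_0^sf=\min_t\{st+\int(f-t)_+\}$, we have $\int_0^sf\le\int_0^sg$ for $s\in[0,1]$.

On each interval $[i/N,(i+1)/N)$, replace $f$ by its supremum and $g$ by its infimum. Call the results $f_N$ and $g_N$. They converge to $f$ and $g$ in $\mathscr L_1$, and for large $N$ they coincide with $f$ and $g$ on a fixed interval $[0,a]$, $a>0$. Hence, given $\varepsilon>0$, for large $N$ we have
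$$\int_0^s(f_N-\varepsilon)\le\int_0^sg_N,\qquad s\in[0,1].$$
Thus the vector of values of $f_N-\varepsilon$ is weakly majorized by that of $g_N$. It is therefore bounded above by a convex combination of permutations of the latter (Marshall et al. [14, Chapters 2 and 5]). Consequently, $r(f-\varepsilon)\le r(f_N-\varepsilon)\le r(g_N)\le r(g)$. Now let $\varepsilon\downarrow0$. □

**Proposition 2.1.** *Let $\mathcal Q$ be divisible, and let a risk function $\rho$ on $\mathscr B_0$ satisfy* (A1), (A2), (A5), *and* (2.1). *If $X,Y\in\mathscr B_0$ and*

$$\mathbf E[(Y-t)_+-(X-t)_+]\in K\qquad\text{for all }t\in\mathbb R,\tag{2.2}$$

*then $\rho(X)\le\rho(Y)$.*

*Proof.* We pass from $X$ to $Y$ in many small steps. Each step combines a pointwise comparison of lotteries with a change that leaves all distributions unaltered.

*Step 1: lotteries.* Let $t_0<\dots<t_m$, $m\ge1$, include all values of $X$ and $Y$, and put $\Delta:=t_m-t_0$. A *lottery* is a vector $h=(h_0,\dots,h_m)$ of nonnegative simple functions with sum $1$. As in Dvoretzky et al. [7], a lottery can be realized by an ordinary outcome. Take a finite partition on whose cells $h$ is constant, a randomizer $U$, and the function

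$$\sum_D\mathbb 1_D\,f_D(U),\tag{2.3}$$

where $f_D$ equals $t_i$ on a set of length $h_i|_D$. This function takes the value $t_i$ with $Q$-probability $\int h_i\,dQ$. Its risk, denoted $R(h)$, therefore depends only on the vectors $\mathbf E[h_i]$. For the lottery $e^X:=(\mathbb 1_{\{X=t_i\}})_i$ we have $R(e^X)=\rho(X)$, and likewise for $Y$.

Put $S_jh:=\sum_{i>j}(t_i-t_j)h_i$ for $0\le j<m$. The risk of (2.3), as a function of any one $f_D$, satisfies the assumptions of Lemma 2.1. Applying that lemma cell by cell on a common partition, we obtain

$$S_jh\le S_jh'\ \text{ for all }j\quad\Longrightarrow\quad R(h)\le R(h'),\tag{2.4}$$

$$R(h)\ge\rho\Big(\sum_it_ih_i\Big).\tag{2.5}$$

*Step 2: a change that preserves distributions.* By (2.2), there are simple functions $k_j\ge0$ such that
$$g_j:=(X-t_j)_++k_j-(Y-t_j)_+$$
satisfies $\mathbf E[g_j]=0$, $0\le j<m$. Solve the triangular system $S_jd=g_j$ for $d_1,\dots,d_m$, and set $d_0:=-\sum_{i\ge1}d_i$. Then $\mathbf E[d_i]=0$ for all $i$. Moreover, for some constant $C$,

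$$|d_i|\le C\sum_{j\ge i-1}|g_j|,\qquad i\ge1.\tag{2.6}$$

*Step 3: a lottery that admits this change.* For $i\ge1$ and $\delta>0$, define

$$u_i:=\frac{\mathbb 1_{\{Y\ge t_i\}}}{m+1},\qquad w_i:=u_i+\delta\sum_{j\ge i-1}g_j.$$

Choose $u_0$ and $w_0$ so that both vectors sum to $1$. Then $u_0\ge1/(m+1)$, $\mathbf E[w_i]=\mathbf E[u_i]$, and $S_ju\le S_je^Y$.

For $j\ge i-1$ we have $g_j\ge-\Delta\mathbb 1_{\{Y\ge t_i\}}$, and hence $g_j\ge|g_j|-2\Delta\mathbb 1_{\{Y\ge t_i\}}$. We can thus fix $\delta$ so small that

$$w_0\ge\frac1{2(m+1)},\qquad w_i\ge\delta\sum_{j\ge i-1}|g_j|,\quad i\ge1.$$

By (2.6), $w+\tau d$ is a lottery for all sufficiently small $\tau\ge0$.

*Step 4: the path.* Fix $\varepsilon\in(0,1)$ and put

$$h^s:=(1-\varepsilon)\big[(1-s)e^X+se^Y\big]+\varepsilon w,\qquad s\in[0,1].$$

For large $N$ and all $s\le1-1/N$, the vector $\tilde h:=h^{s+1/N}+(1-\varepsilon)d/N$ is a lottery, by Step 3. Also,
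$$S_j\tilde h-S_jh^s=(1-\varepsilon)k_j/N\ge0.$$
Hence $R(h^s)\le R(\tilde h)=R(h^{s+1/N})$. Using this $N$ times, together with (2.4) and (2.5), we get

$$\rho(X-\varepsilon\Delta)\le R(h^0)\le R(h^1)=R\big((1-\varepsilon)e^Y+\varepsilon u\big)\le\rho(Y).$$

The assertion follows from (2.1). □

Since $(Y-t)_+-(X-t)_+\ge(Y-X)\mathbb 1_{\{X>t\}}$, we obtain a sufficient condition that is linear in $Y$.

**Corollary 2.1.** *Let $\mathcal Q$ and $\rho$ be as in Proposition 2.1. If $X,Y\in\mathscr B_0$ and $\mathbf E[(Y-X)\mathbb 1_{\{X>t\}}]\in K$ for all $t\in\mathbb R$, then $\rho(X)\le\rho(Y)$.*

**3. Conjugate duality for finite families.** In this section $\mathcal Q=\{Q_1,\dots,Q_n\}$ consists of atomless measures, $V$ is its linear span, and $P:=n^{-1}\sum_iQ_i$. We write $\nu|_A:=\nu(\,\cdot\cap A)$ and make the following assumption.

(S) The space $\mathscr X$ consists of $P$-integrable functions, contains $\mathscr B$, and contains $|X|$ whenever it contains $X$. The space $\mathscr Y$ contains all measures $Q_i|_A$, $A\in\mathcal F$.

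No norm or rearrangement invariance of $\mathscr X$ is required. Spaces of equivalence classes are covered by passing to representatives.

Let $V_+(A):=\{\nu|_A\colon\nu\in V,\ \nu|_A\ge0\}$. The cone of *tail measures* of $X$ is

$$\mathscr T(X):=\Big\{\sum_{j=1}^m\mu_j\colon\ m\in\mathbb N,\ \ \mu_j\in V_+(\{X>t_j\}),\ \ t_j\in[-\infty,\infty)\Big\}.\tag{3.1}$$

Tail measures have bounded densities with respect to $P$.

**3.1. Auxiliary results.** Let $L(A)\subset\mathbb R^n$ be the linear span of $K(A)$, and put $\nu_c:=\sum_ic_iQ_i$ for $c\in\mathbb R^n$. The linear form $c$ is nonnegative on $K(A)$ iff $\nu_c|_A\ge0$, and it vanishes on $L(A)$ iff $\nu_c|_A=0$. In particular, $\mathbf E[H\mathbb 1_A]\in L(A)$ for every integrable $H$.

**Lemma 3.1.** (i) *The vector $\mathbf E[\mathbb 1_A]$ is interior to $K(A)$ relative to $L(A)$.*

(ii) *Let $A_k\uparrow A$, let $H_k\to H$ in $\mathscr L_1(P)$, and suppose that $\langle\mu,H\rangle\ge0$ for all $\mu\in V_+(A)$. Then, for each $\varepsilon>0$, we have $\mathbf E[(H_k+\varepsilon)\mathbb 1_{A_k}]\in K(A_k)$ for all large $k$.*

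*Proof.* If (i) fails, separation gives a nonzero $c\in L(A)$ with $\nu_c|_A\ge0$ and $\nu_c(A)\le0$. Then $\nu_c|_A=0$, which is impossible for such $c$.

If (ii) fails along a subsequence, there are unit vectors $c_k\in L(A)$, nonnegative on $K(A_k)$, with $c_k\cdot\mathbf E[(H_k+\varepsilon)\mathbb 1_{A_k}]\le0$. A cluster point $c$ is nonnegative on every $K(A_k)$, because these cones increase. Thus $\mu:=\nu_c|_A$ is a nonzero element of $V_+(A)$ with $\langle\mu,H\rangle+\varepsilon\mu(A)\le0$, a contradiction. □

Given $\varepsilon>0$, define the step functions

$$f_k(x):=\varepsilon\lceil x^{[k]}/\varepsilon\rceil-2\varepsilon,\qquad x^{[k]}:=\max\{-k,\min\{x,k\}\}.\tag{3.2}$$

They satisfy $x^{[k]}-2\varepsilon\le f_k(x)\le x^{[k]}-\varepsilon$.

**Lemma 3.2.** *Let $X\in\mathscr X$. Then $\mathscr T(f_k(X))\subset\mathscr T(X)$. For large $k$, we have $\langle\mu,X-f_k(X)\rangle\ge0$ for all $\mu\in\mathscr T(f_k(X))$.*

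*Proof.* The inclusion holds because $f_k$ is nondecreasing and left continuous. If $t\ge f_k(-k)$, then $X\ge f_k(X)$ on $\{f_k(X)>t\}$. For other $t$ this set is $\Omega$. In that case we use $X-f_k(X)\ge X-X^{[k]}+\varepsilon$. By Lemma 3.1(ii), with $A_k=\Omega$ and $H=0$, we have $\mathbf E[X-X^{[k]}+\varepsilon]\in K$ for large $k$. □

Both directions of the main theorem pass through the following property.

(M) If $X\in\mathscr B_0$, $Y\in\mathscr X$, and $\langle\mu,Y-X\rangle\ge0$ for all $\mu\in\mathscr T(X)$, then $\rho(X)\le\rho(Y)$.

For $n=1$, the next lemma is a variant of the theorem of Cherny and Grigoriev [4] that dilatation monotonicity implies law invariance. The idea of exchanging values gradually comes from that result.

**Lemma 3.3.** *If $\rho$ satisfies* (M) *and $X\sim Y$ are simple, then $\rho(X-\varepsilon)\le\rho(Y)$ for all $\varepsilon>0$.*

*Proof.* For simple $Z$ and $Z'$, write $Z\preceq_aZ'$ if

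$$\int_{\{Z>t\}}(Z-Z')\,d\nu\le a\,\nu(Z>t)$$

for all $t\in\mathbb R$ and all $\nu\in V$ that are nonnegative on $\{Z>t\}$. By (M), this implies $\rho(Z-a-s)\le\rho(Z'-s)$ for all $s\in\mathbb R$. So the constants $a$ add up along a chain of such relations.

Put $\Delta:=\max|X-Y|$ and $W:=\max\{X,Y\}$. For an integer $p\ge2$, let $M:=p^2$ and $N:=p^3$. Take a randomizer $U$ for the partition generated by $(X,Y)$, and let $I:=\lfloor NU\rfloor+1$. With $\theta(i):=\min\{1,i_+/M\}$ and $2M\le k\le N$, define

$$Z_k:=\begin{cases}W,&I\le M,\\ Y+\theta(k-I)(X-Y),&I>M,\end{cases}\qquad\quad \bar Z:=\begin{cases}W,&I\le2M,\\ Y,&I>2M.\end{cases}$$

Let $Z$ be any of these functions, and let $\nu\in V$ be nonnegative on $\{Z>t\}$. Since $Z=W$ on $\{I\le M\}$, every cell of the partition contained in $\{W>t\}$ has nonnegative $\nu$-measure, and

$$\nu(W>t)\le p\,\nu(Z>t).\tag{3.3}$$

For $Z=\bar Z$, this gives

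$$\int_{\{\bar Z>t\}}(\bar Z-Y)\,d\nu=\frac2p\int_{\{W>t\}}(X-Y)_+\,d\nu\le\frac{2\Delta}p\nu(X>t).$$

As $\nu(X>t)=\nu(Y>t)\le\nu(\bar Z>t)$, we get $\bar Z\preceq_{2\Delta/p}Y$. Also $Z_{2M}\le\bar Z$, so $Z_{2M}\preceq_0\bar Z$.

Next take $Z=Z_{k+1}$ with $2M\le k<N$. The difference $Z_{k+1}-Z_k$ equals $(X-Y)/M$ on the sets $\{I=k+1-i\}$, $i=1,\dots,M$, and vanishes elsewhere. Hence

$$\int_{\{Z_{k+1}>t\}}(Z_{k+1}-Z_k)\,d\nu=\frac1N\int\frac{X-Y}M\sum_{i=1}^M\mathbb 1_{\{Y+i(X-Y)/M>t\}}\,d\nu.$$

The last integrand is constant on the cells. It is a Riemann sum that differs from $(X-t)_+-(Y-t)_+$ by at most $(\Delta/M)\mathbb 1_{\{W>t\}}$. The function $(X-t)_+-(Y-t)_+$ has $\nu$-integral zero, since $X\sim Y$. By (3.3), we obtain $Z_{k+1}\preceq_{\Delta/(Np)}Z_k$.

Finally, $X-Z_N\le\Delta\mathbb 1_{\{I>N-M\}}$, so $X\preceq_{\Delta/p}Z_N$. Adding the constants gives $\rho(X-4\Delta/p)\le\rho(Y)$. Since (M) makes $\rho$ monotone on $\mathscr B_0$, it remains to take $p$ large. □

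**3.2. The representation theorem.**

**Theorem 3.1.** *Let $\mathcal Q$ be a finite family of atomless probability measures, let* (S) *hold, and let $\rho\colon\mathscr X\to(-\infty,+\infty]$ be proper and convex. Then $\rho$ satisfies* (A2), (A5), *and* (T) *iff*

$$\rho(X)=\sup_{\mu\in\mathscr A\cap\mathscr T(X)}\{\langle\mu,X\rangle-\rho^*(\mu)\},\qquad X\in\mathscr X.\tag{3.4}$$

*In that case* (1.1) *holds, and:*

(i) *The supremum in* (3.4) *is attained if $X$ is simple and $\rho(X+s)<\infty$ for some $s>0$.*

(ii) *Condition* (A3) *holds iff $\mu(\Omega)=1$ for all $\mu\in\mathscr A$.*

(iii) *Condition* (A4) *holds iff $\rho^*=0$ on $\mathscr A$.*

*Proof.* The inequality "$\ge$" in (3.4) always holds, by the definition of $\rho^*$. In Steps 1–3 we assume (A2), (A5), and (T). Taking $Z=0$ in (T) shows that $\rho(X-\varepsilon)\to\rho(X)$ as $\varepsilon\downarrow0$, for all $X\in\mathscr X$.

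*Step 1: property* (M). Let $X$ and $Y$ be as in (M), and let $A_1,\dots,A_m$ be the nonempty sets of the form $\{X>t\}$. Put $\Omega_k:=\{|Y|\le k\}$. Choose simple functions $Y_k$ that vanish outside $\Omega_k$ and satisfy $Y-1/k\le Y_k\le Y$ on $\Omega_k$. Fix $\varepsilon>0$. For large $k$, all $Q_i(\Omega_k)$ are positive, and Lemma 3.1(ii) gives

$$\mathbf E[(Y_k-X+\varepsilon)\mathbb 1_{A_j\cap\Omega_k}]\in K(A_j\cap\Omega_k),\qquad j=1,\dots,m.\tag{3.5}$$

For simple functions $Z$ on $\Omega_k$, define
$$\rho_k(Z):=\rho\big(Z\mathbb 1_{\Omega_k}+Y\mathbb 1_{\Omega\setminus\Omega_k}\big).$$
The argument belongs to $\mathscr X$, because it differs from $Y$ by a bounded function. The function $\rho_k$ satisfies (A1), (A2), (2.1), and (A5) for the conditional measures $Q_i(\,\cdot\,|\,\Omega_k)$. Passing to these measures only rescales the coordinates in (3.5). Corollary 2.1 therefore yields $\rho_k(X-\varepsilon)\le\rho_k(Y_k)\le\rho(Y)$.

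If also $k\ge\max|X|$, then $Y\ge X-2|Y|$ outside $\Omega_k$. Hence
$$\rho\big(X-\varepsilon-2|Y|\mathbb 1_{\{|Y|>k\}}\big)\le\rho(Y).$$
Condition (T), with $Z=2|Y|$, gives $\rho(X-\varepsilon)\le\rho(Y)$, and (M) follows.

*Step 2: simple outcomes.* Keep $X$ and $A_j$ as above. Consider the cone $C:=\prod_jK(A_j)$ in the finite dimensional space $\prod_jL(A_j)$, and the linear mapping $\Lambda H:=(\mathbf E[H\mathbb 1_{A_j}])_j$. By Lemma 3.1(i), the vector $e:=\Lambda1$ is interior to $C$. The function

$$\varphi(z):=\inf\{\rho(Y)\colon Y\in\mathscr X,\ \Lambda(Y-X)-z\in C\}$$

is convex, and $\varphi(z)\le\varphi(z')$ whenever $z'-z\in C$. Property (M), applied to $X+s$, shows that

$$\varphi(se)=\rho(X+s),\qquad s\in\mathbb R.$$

Every $z$ satisfies $z+se\in C$ for large $s$, so $\varphi>-\infty$. Since $\varphi(\Lambda(Y-X))\le\rho(Y)$, the function $\varphi$ is proper. For each $\varepsilon>0$ we have $\varphi\ge\rho(X-\varepsilon)$ near $0$, so $\varphi$ is lower semicontinuous at $0$.

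By the finite dimensional biconjugation theorem (Rockafellar [16, Theorem 12.2]), for each real $c<\rho(X)$ there is a linear form $\ell$ with $\varphi\ge c+\ell$. For $z_0\in\operatorname{dom}\varphi$, $z\in C$, and $s>0$, we have
$$\varphi(z_0)\ge\varphi(z_0-sz)\ge c+\ell(z_0)-s\ell(z).$$
Hence $\ell\ge0$ on $C$. This means that $\ell\circ\Lambda=\langle\mu,\cdot\rangle$ for some $\mu\in\mathscr T(X)$. Consequently, $\rho(Y)\ge c+\langle\mu,Y-X\rangle$ for all $Y\in\mathscr X$; that is,
$$\langle\mu,X\rangle-\rho^*(\mu)\ge c.$$

If $\rho(X+s)<\infty$ for some $s>0$, then $\varphi$ is finite near $0$ and has a subgradient at $0$. We may then take $c=\rho(X)$, which proves (i).

*Step 3: general outcomes.* Let $X\in\mathscr X$ and $c<\rho(X)$. Choose $\varepsilon>0$ with $\rho(X-2\varepsilon)>c$, and define $f_k$ by (3.2). Since
$$f_k(X)\ge X-2\varepsilon-X_+\mathbb 1_{\{X_+>k\}},$$
condition (T) gives $\rho(f_k(X))>c$ for large $k$. By Step 2, some $\mu\in\mathscr T(f_k(X))$ satisfies $\langle\mu,f_k(X)\rangle-\rho^*(\mu)\ge c$. By Lemma 3.2, $\mu\in\mathscr T(X)$ and, if $k$ is large, $\langle\mu,X\rangle-\rho^*(\mu)\ge c$. This proves (3.4).

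*Step 4: the converse.* Suppose that (3.4) holds. The inequality $\rho(Y)\ge\langle\mu,Y\rangle-\rho^*(\mu)$ gives (1.1), (A2), and (M). Together with dominated convergence, it also gives (T).

Let $X\sim Y$ and $\varepsilon>0$. Then $f_k(X)\sim f_k(Y)$. Property (M) and Lemmas 3.2 and 3.3 show that, for large $k$ and every $\mu\in\mathscr A\cap\mathscr T(X)$,

$$\rho(Y)\ge\rho(f_k(Y))\ge\rho(f_k(X)-\varepsilon)\ge\langle\mu,X^{[k]}-3\varepsilon\rangle-\rho^*(\mu).$$

Let $k\to\infty$ and $\varepsilon\downarrow0$, and take the supremum over $\mu$. We obtain $\rho(Y)\ge\rho(X)$, and (A5) follows by symmetry.

Assertions (ii) and (iii) now follow as in [18]. Under (A3), we have $\rho^*(\mu)=\rho^*(\mu)+a(\mu(\Omega)-1)$ for all $a\in\mathbb R$. Under (A4), we have $\rho^*=t\rho^*$ for all $t>0$. The converse implications follow from (1.1). □

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\rho$ be proper and satisfy* (A1), (A2), *and* (A5).

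(i) *If $\mathscr X=\mathscr B$, and $\rho$ is real valued or satisfies* (A3), *then* (1.1) *and* (3.4) *hold.*

(ii) *On every $\mathscr X$ satisfying* (S), *condition* (T) *is equivalent to lower semicontinuity in each of the following senses: along pointwise convergent sequences dominated in $\mathscr X$ (the Fatou property), in the weak topology induced by $\mathscr Y$, and in the $\mathscr L_1(P)$ seminorm.*

*Proof.* In (i), the truncation term in (T) vanishes for large $k$, and $s\mapsto\rho(X+s)$ is continuous. In (ii), each form of semicontinuity implies (T). Conversely, (3.4) shows that $\rho$ is the supremum of the affine functions $\langle\mu,\cdot\rangle-\rho^*(\mu)$ over those $\mu\in\mathscr A$ that have bounded $P$-density. These affine functions are continuous in all three senses. □

**Example 3.1 (The Role of Monotonicity).** For one atomless measure, every norm closed, convex, law invariant subset of $\mathscr L_\infty$ is weakly\* closed [10, 21]. This fails for two measures.

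On $\Omega=(0,1)$, let $Q_1$ and $Q_2$ have densities $1$ and $2\omega$. Among sets of a given length, a terminal interval is the unique maximizer of $Q_2$, up to null sets. Hence, if $X$ is nondecreasing and $Y\sim X$, then $Y=X$ a.e. In particular, a transformation preserving both measures is the identity a.e.

The bounded functions that are a.e. nondecreasing and have essential supremum $1$ therefore form a norm closed, convex, $\mathcal Q$-invariant set. It contains the functions $\mathbb 1_{(1-1/k,1)}$ but not their limit $0$. The function equal to $0$ on this set and to $+\infty$ elsewhere has no representation (1.1).

**4. Infinite families.** Now let $\mathcal Q$ be arbitrary, let $\mathscr X=\mathscr B$, and let $\mathscr Y$ be the space of all finite signed measures. Consider the following condition.

(U) For every $B\in\mathcal F$, every sequence $D_k\downarrow\varnothing$ of measurable subsets of $B$, and every $\varepsilon>0$, there is $k$ such that $\mathbf E[\varepsilon\mathbb 1_B-\mathbb 1_{D_k}]\in K$.

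The inclusion then holds for all larger $k$ as well.

**Theorem 4.1.** *For a divisible family $\mathcal Q$, the following statements are equivalent:*

(i) *Every $\rho\colon\mathscr B\to\mathbb R$ satisfying* (A1), (A2), *and* (A5) *has representation* (1.1).

(ii) *Every $\rho\colon\mathscr B\to\mathbb R$ satisfying* (A1)–(A5) *has representation* (1.1).

(iii) *Condition* (U) *holds.*

*The implication* (ii)$\Rightarrow$(iii) *holds without divisibility.*

*Proof.* Clearly (i) implies (ii).

Assume (U), and let $\rho$ be as in (i). It is convex and locally bounded, and hence continuous, in the supremum norm. For simple $X$, consider the convex cone

$$C:=\{H\in\mathscr B_0\colon\mathbf E[H\mathbb 1_{\{X>t\}}]\in K\text{ for all }t\}.$$

By Corollary 2.1, $X$ minimizes $\rho$ on $X+C$. Hence $\rho$ has a subgradient at $X$ that is nonnegative on $C$. Since $C$ contains all indicator functions, this subgradient is a nonnegative finitely additive measure $\mu$.

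Let $D_k\downarrow\varnothing$ and $\varepsilon>0$. Applying (U) to the finitely many sets $\{X>t\}$, we get $\varepsilon-\mathbb 1_{D_k}\in C$ for large $k$. Thus $\mu(D_k)\le\varepsilon\mu(\Omega)$, so $\mu$ is countably additive.

Given $Y\in\mathscr B$, choose a simple $X$ with $Y-\varepsilon\le X\le Y$. The corresponding $\mu$ satisfies $\langle\mu,Y\rangle-\rho^*(\mu)\ge\rho(X)\ge\rho(Y-\varepsilon)$. This proves (i).

Suppose now that (U) fails for some $B$, $(D_k)$, and $\varepsilon$. Then $b:=\mathbf E[\mathbb 1_B]\ne0$. On the linear space
$$J:=\{z\in\mathbb R^{\mathcal Q}\colon cb\pm z\in K\text{ for some }c\ge0\},$$
define $p(z):=\inf\{c\in\mathbb R\colon cb-z\in K\}$. Elements of $K$ have nonnegative coordinates, so $p$ is finite and sublinear, and $p(\pm b)=\pm1$.

The vectors $z_k:=\mathbf E[\mathbb 1_{D_k}]$ belong to $J$. Any convex combination $z$ of them satisfies $z-z_k\in K$ for large $k$, and therefore $p(z)\ge\varepsilon$. The Hahn–Banach theorem, in the Mazur–Orlicz form, gives a linear $\ell\le p$ with $\ell(z_k)\ge\varepsilon$ for all $k$. We have $\ell(b)=1$ and $\ell\ge0$ on $J\cap K$.

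For simple $g\ge0$, put $\Gamma(g):=\ell(\mathbf E[g])$ if $\mathbf E[g]\in J$, and $\Gamma(g):=+\infty$ otherwise. A sum of two elements of $K$ belongs to $J$ iff both summands do. Thus $\Gamma$ is additive, positively homogeneous, and monotone, and $\Gamma(1)\ge\Gamma(\mathbb 1_B)=1$. Imitating the formula of Rockafellar and Uryasev [17], define

$$\rho(X):=\inf_{t\in\mathbb R}\{t+\Gamma((X-t)_+)\},\qquad X\in\mathscr B_0.$$

Then $\rho(0)=0$, and $\rho$ satisfies (A1)–(A5). It is Lipschitz in the supremum norm, so it extends to $\mathscr B$ with the same properties. For (A5), note that rounding preserves the relation $\sim$.

Since $(\mathbb 1_B-t)_+\ge(1-t)_+\mathbb 1_B$, we have $\rho(\mathbb 1_B)\ge1$. On the other hand, taking $t=0$ gives $\rho(\mathbb 1_{B\setminus D_k})\le1-\varepsilon$. As $\mathbb 1_{B\setminus D_k}\uparrow\mathbb 1_B$, representation (1.1) fails. □

**Remark 4.1.** Assumptions on atoms cannot simply be omitted. On $\mathbb N$, let $Q(\{k\})=2\cdot3^{-k}$. Distinct events have distinct probabilities, so (A5) is void for $\mathcal Q=\{Q\}$. Condition (U) holds, but $\rho(X)=\limsup_kX(k)$ has no representation (1.1).

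**Example 4.1 (Two Gaussian Families).** Let $\Omega=\Omega'\times[0,1]$, and let each $Q\in\mathcal Q$ be the product of a measure $Q'$ and Lebesgue measure. Such a family is divisible, since every section of an event can be halved.

First let $\Omega'=\mathbb R^{\mathbb N}$, and let $\gamma$ be the product of the standard Gaussian measure on $\Omega'$ and Lebesgue measure. Let $\mathcal Q$ consist of the probability measures whose $\gamma$-densities are polynomials on $\Omega'$ of degree at most $d$, where $d\ge2$. Its span is infinite dimensional. We verify (U), and may assume that $\gamma(B)>0$.

By Carbery and Wright [2], every nonzero polynomial $v$ of degree at most $d$ satisfies $\gamma(|v|\le\tau\|v\|_2)\le Cd\tau^{1/d}$ for $\tau>0$, with an absolute constant $C$. Hence $\|v\|_2\le C_B\int_B|v|\,d\gamma$, with $C_B$ independent of $v$. For large $k$, the Cauchy–Schwarz inequality gives
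$$\Big|\int_{D_k}v\,d\gamma\Big|\le\varepsilon\int_B|v|\,d\gamma\qquad\text{for all such }v.$$
By the Hahn–Banach theorem, $\mathbf E[\mathbb 1_{D_k}]=\mathbf E[f\mathbb 1_B]$ for some measurable $f$ with $|f|\le\varepsilon$. The function $g:=(\varepsilon-f)\mathbb 1_B$ takes values in $[0,2\varepsilon]$. It has the same expectations as $2\varepsilon\mathbb 1_G$, where $G:=\{(\omega,u)\colon2\varepsilon u<\int_0^1g(\omega,s)\,ds\}$. Thus (U) holds.

Now let $\Omega'=\mathbb R$, and let $Q'$ range over the normal laws $N(\theta,1)$, $|\theta|\le1$. This family is compact in total variation, but it fails (U). Take $B=\Omega$, $D_k=\{\omega>k\}$, and $\varepsilon=1/2$. If $g$ is bounded and $\mathbf E[g]=\mathbf E[\frac12-\mathbb 1_{D_k}]$, uniqueness of Laplace transforms gives $\int_0^1g(\omega,u)\,du=-1/2$ for a.e. $\omega>k$. So $g$ cannot be nonnegative.

**5. Mixtures of conditional values at risk.** We return to a finite atomless family, with $\mathscr X=\mathscr B$. Let $\mathcal S$ be the set of all probability measures in $V$. For $Q\in\mathcal S$ and $\beta\in(0,1]$, let

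$$\mathrm{CVaR}^Q_{1-\beta}[X]:=\frac1\beta\max\Big\{\int Xg\,dQ\colon0\le g\le1,\ \int g\,dQ=\beta\Big\},\tag{5.1}$$

and define $\mathrm{CVaR}^Q_1$ as the limit for $\beta\downarrow0$. A *mixture* is an integral of the functions $\mathrm{CVaR}^Q_\alpha$ with respect to a probability measure on $\mathcal S\times[0,1]$.

One might expect (3.4) to reduce to a supremum of mixtures. In general it does not. The "if" part of the next theorem is due to Wang and Ziegel [23], and we include a short derivation from Theorem 3.1.

**Theorem 5.1.** *Let $\mathcal Q$ be a finite family of atomless probability measures. Every $\rho\colon\mathscr B\to\mathbb R$ satisfying* (A1)–(A5) *is a supremum of mixtures iff $V$ has a basis of mutually singular probability measures.*

*Proof.* The relation $\sim$ depends only on $V$. For the "if" part we may thus assume that the $Q_i$ are carried by disjoint sets. Each $\mu\in\mathscr A\cap\mathscr T(X)$ is then a probability measure of the form $\sum_{i,j}c_{ij}Q_i|_{\{X>t_j\}}$ with $c_{ij}\ge0$. Put $\beta_{ij}:=Q_i(X>t_j)$. The mixture
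$$\kappa:=\sum_{i,j}c_{ij}\beta_{ij}\mathrm{CVaR}^{Q_i}_{1-\beta_{ij}}$$
satisfies $\kappa(X)\ge\langle\mu,X\rangle$. Any simple $Y$ can be rearranged, separately on the carrier of each $Q_i$, so that its largest values lie on the nested sets $\{X>t_j\}$. This gives $Y'\sim Y$ with $\kappa(Y)=\langle\mu,Y'\rangle\le\rho(Y)$. By continuity $\kappa\le\rho$, and the assertion follows from (3.4).

Suppose now that $V$ has no such basis. We derive an inequality satisfied by all suprema of mixtures, and then construct a risk function that violates it.

*Step 1: the inequality.* Let $\mathscr E$ be the space of $P$-densities of elements of $V$. It contains the constants and is spanned by the functions $\xi_i:=n^{-1}dQ_i/dP$, which take values in $[0,1]$. We ignore $P$-null sets.

Call an event $D$ *elementary* if $P(D)>0$, $\mathbb 1_D\in\mathscr E$, and all functions in $\mathscr E$ are constant on $D$. Distinct elementary events are disjoint, so there are finitely many. Let $\Omega_0$ be the complement of their union. Then $P(\Omega_0)>0$, since otherwise their indicators would form a basis of $\mathscr E$. Also, $\mathbb 1_{\Omega_0}\mathscr E\subset\mathscr E$.

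The functions $\psi_i(Q):=\min_a\int|\xi_i-a|\,dQ$ are continuous on the compact set $\mathcal S_0:=\{Q\in\mathcal S\colon Q(\Omega_0)=1\}$. If they all vanished at some $Q\in\mathcal S_0$, then $\{dQ/dP>0\}$ would be an elementary subset of $\Omega_0$. Hence
$$c:=\min_{Q\in\mathcal S_0}\sum_i\psi_i(Q)>0.$$

Split $\Omega_0$ into two sets of equal measure under every $Q_i$. Let $X_0$ equal $1$ on the first, $-1$ on the second, and $0$ outside $\Omega_0$. For $Q\in\mathcal S$, $s:=Q(\Omega_0)$, and $\beta\in(0,1]$, we have

$$\beta\,\mathrm{CVaR}^Q_{1-\beta}[X_0]=\min\{\beta,1-\beta,s/2\}=:\eta.$$

Suppose that $s>0$, so that $Q_0:=Q(\,\cdot\,|\,\Omega_0)\in\mathcal S_0$. Split $\Omega_0$ at a $Q_0$-median of $\xi_i$ into an upper part $G_+$ and a lower part $G_-$, each of $Q$-measure $s/2$. Choose $a\in[0,1]$ with $\eta+a(1-2\eta)=\beta$. The functions

$$g_\pm:=\frac{2\eta}s\mathbb 1_{G_\pm}+a\Big(1-\frac{2\eta}s\mathbb 1_{\Omega_0}\Big)$$

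are feasible in (5.1), and $\int\xi_i(g_+-g_-)\,dQ=2\eta\,\psi_i(Q_0)$. Summing over $i$, we see that

$$2c\,\rho(X_0)\le\sum_{i=1}^n\big[\rho(\xi_i)+\rho(-\xi_i)\big]\tag{5.2}$$

holds for $\rho=\mathrm{CVaR}^Q_{1-\beta}$. It also holds if $s=0$, because the left side is then zero and the right side is nonnegative. Inequality (5.2) passes to the limit $\beta\downarrow0$, to mixtures, and to their suprema.

*Step 2: the risk function.* Let $\phi(x):=\log\cosh x$, so that $|\phi'|\le1$, $0<\phi''\le1$, and $|\phi'''|\le2\phi''$. For $\delta\in(0,1/4]$, define

$$h(x,y):=\phi(x)-y\phi'(x)+\frac{y^2}{2(1-2\delta)},\qquad x\in\mathbb R,\quad|y|\le\delta.$$

We have $h_{xx}\ge(1-2\delta)\phi''$, $h_{xy}=-\phi''$, and $h_{yy}=(1-2\delta)^{-1}$. Hence $h$ is convex. It is even and vanishes at the origin, so it is nonnegative. Also $|h_x|\le2$. Put

$$\sigma(X):=\inf\ \lambda\Big[\delta^3+\int h\Big(\frac{X-t}\lambda,\frac v\lambda\Big)\,dP\Big],\tag{5.3}$$

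where the infimum is over $\lambda>0$, $t\in\mathbb R$, and $v\in\mathscr E$ with $|v|\le\lambda\delta$.

The minimized expression is jointly convex and positively homogeneous in $(X,t,v,\lambda)$. Therefore $\sigma$ is finite, convex, and positively homogeneous. Moreover, $\sigma(X+a)=\sigma(X)$ and $|\sigma(X)-\sigma(Y)|\le2\int|X-Y|\,dP$. The integral in (5.3) depends on $X$ only through its distributions under $P$ and under the measure $v\,dP\in V$. Consequently,

$$\rho(X):=\int X\,dP+\tfrac12\sigma(X)$$

satisfies (A1)–(A5).

*Step 3: the estimates.* From $\phi(y)\le y^2/2$ and $y\tanh y\ge y^2-y^4/3$, we get $h(y,y)\le3\delta^3$ for $|y|\le\delta$. Taking $t=0$, $v=\pm\xi_i$, and $\lambda=1/\delta$ in (5.3) gives
$$\sigma(\pm\xi_i)\le4\delta^2.$$

For $X=X_0$ and fixed $\lambda$, the integral in (5.3) is convex in $(t,v)$. It is also even in $(t,v)$, because $-X_0\sim X_0$. Hence it is minimized at $(0,0)$. Put $q:=P(\Omega_0)/3$. Since $\phi(x)\ge\frac13\min\{x,x^2\}$ for $x\ge0$, we obtain

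$$\sigma(X_0)=\inf_{\lambda>0}\lambda\big[\delta^3+P(\Omega_0)\phi(1/\lambda)\big]\ge\min\{q,\,2\sqrt q\,\delta^{3/2}\}.$$

Thus (5.2) would imply $c\min\{q,2\sqrt q\,\delta^{3/2}\}\le4n\delta^2$. This is false for small $\delta$, and for such $\delta$ the function $\rho$ is not a supremum of mixtures. □

In particular, for the two measures of Example 3.1, some real valued function on $\mathscr B$ satisfying (A1)–(A5) has no Kusuoka representation, while every such function has representation (3.4).
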